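# The Optimal Accuracy of Approximate Eigenvalue Decompositions of Gaussian Matrices with a Few Householder Reflectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric $n\times n$ matrix becomes cheap to apply when its eigenbasis is replaced by a product of $h$ Householder reflectors. The simplest choice of reflectors deflates the $h$ dominant eigenvectors. We determine how much any other choice can improve on it for the Gaussian orthogonal ensemble and for square real Wishart matrices, both scaled to have a bounded spectrum, when $h\le cn$ for a small absolute constant $c$. If $h=o(n^{8/11})$, the largest possible improvement in squared Frobenius error tends to zero, and every such factorization is less accurate than a multiple of the identity plus a matrix of rank $h+1$. If $h\ge Cn^{8/11}$, the largest possible improvement has order $n(h/n)^{11/3}$, and a non-iterative algorithm attains this order. All statements hold with probability tending to one as $n\to\infty$.

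## I. Introduction

Multiplying a vector by a dense matrix takes about $2n^2$ operations, while applying a Householder reflector takes $4n$. Short products of reflectors are therefore used as fast orthonormal transforms, for example in dictionary learning [2] and in preconditioning [3].

Rusu [1] proposed to approximate a symmetric matrix $S$ by a matrix whose eigenbasis is a product of $h$ reflectors, and gave two descent algorithms, SHF and SHF–SU, for choosing them. The accuracy guarantee [1, Result 4] comes from deflation, in which the reflectors map $h$ coordinate vectors to the $h$ dominant eigenvectors. This seems to leave much room for improvement. Conjugation by a reflector is a rank-two update, so one reflector might do the work of two eigenvectors. For some matrices it does.

Later work treats the approximation of orthonormal matrices by reflectors [4], and of orthonormal and symmetric matrices by Givens transformations [5], [6], with a covering lower bound for Givens products in [5]. For the symmetric Householder factorization, the only earlier lower bound we know is the immediate one, by the distance to a diagonal matrix plus a matrix of rank $2h$.

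In this paper we determine the possible improvement for the two ensembles studied in [1]. Up to a scaling and a shift, they are

$$S=\frac{G+G^T}{\sqrt{2n}}\qquad\text{and}\qquad S=\frac{GG^T}{n}-I,\tag{1}$$

where $G\in\mathbb R^{n\times n}$ has independent standard Gaussian entries. We call them the GOE and Wishart cases. We compare three squared Frobenius errors:

- $\mathcal E_h$, that of the best factorization with at most $h$ reflectors;
- $\mathcal D_h$, that of deflation followed by the optimal update of the spectrum;
- $\mathcal L_h$, that of the best multiple of the identity plus a matrix of rank $h$.

Our main statement, Result 10, is that for $1\le h\le cn$, with probability tending to one,

$$c\Big(1+\frac{h^{11/3}}{n^{8/3}}\Big)\le \mathcal L_h-\mathcal E_h\le C\Big(1+\frac{h^{11/3}}{n^{8/3}}\Big).\tag{2}$$

Moreover, $\mathcal D_h-\mathcal E_h\to0$ in probability when $h=o(n^{8/11})$. This range includes the choice $h=O(\log n)$ that motivates [1]. For scale, the errors themselves have order $n$, and one more eigenvector lowers them by about $4$ (GOE) or $9$ (Wishart). The constants are not optimized, and we make no claim about the small dimensions simulated in [1].

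Section II sets up the problem and evaluates deflation. Section III proves the lower bound on the error, and Section IV constructs a factorization that matches it.

## II. Approximation of random symmetric matrices

In this section we define the three errors and collect the probabilistic tools. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$.

### A. The factorization

The approximation in [1] is $DU\operatorname{diag}(\bar s)U^TD$, where $D$ is a diagonal sign matrix and $U$ is a product of at most $h$ reflectors. These products form the set $\mathcal U_h$ of orthonormal matrices with $\operatorname{rank}(U-I)\le h$ [7]. Since $DUD\in\mathcal U_h$, we may omit $D$.

The best $\bar s$ is the diagonal of $U^TSU$. Hence, with $S_t=S-tI$ for any real $t$,

$$\mathcal E_h=\|S_t\|_F^2-\max_{U\in\mathcal U_h}\|\operatorname{diag}(U^TS_tU)\|^2 .\tag{3}$$

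Let $\sigma_1\ge\dots\ge\sigma_n$ be the moduli of the eigenvalues of $S_t$, and let $v_1,\dots,v_n$ be the corresponding unit eigenvectors, taken with independent random signs. Ties go to the larger eigenvalue, so at most $n^2$ orderings occur as $t$ varies. Put $V_k=[v_1,\dots,v_k]$ and $P_k=V_kV_k^T$, with $P_k=I$ for $k\ge n$. Then

$$\mathcal L_h=\min_t\sum_{k>h}\sigma_k^2 .$$

For an ordered set $J$ of $h$ coordinates, let $E\in\mathbb R^{n\times h}$ hold the corresponding coordinate vectors. If $X\in\mathbb R^{n\times h}$ has orthonormal columns and $\|X^TE\|<1$, define

$$U_X=I-FMF^T,\qquad F=E-X,\qquad M=(I-X^TE)^{-1}.\tag{4}$$

This is the basis-kernel representation [8]. The identity $F^TF=M^{-1}+M^{-T}$ shows that $U_X$ is orthonormal, and $U_XE=X$. It is the only $U\in\mathcal U_h$ with $UE=X$, because the common range of $U-I$ and $U^T-I$ must be the range of $F$.

Deflation takes $J=(1,\dots,h)$, $t=0$ and $X=V_h$. Its error, with the best $\bar s$, is $\mathcal D_h$.

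### B. Properties of the random matrices

Throughout, $h=h(n)\ge1$ and $n$ is large. "W.h.p." means with probability tending to one. Define

$$m=\max(h,\lceil n^{5/7}\rceil),\qquad a=m/n,\qquad b=\lceil ma^{2/3}\rceil,\qquad \xi=na^{11/3}.$$

These satisfy

$$b\ge n^{11/21},\qquad a^2b\le2\xi,\qquad \xi\ge an^{5/21},\qquad \xi=h^{11/3}n^{-8/3}+o(1).\tag{5}$$

We fix a small $\varepsilon>0$ and assume $a\le a_0$, where $a_0$ is sufficiently small in terms of $\varepsilon$. The positive constants $c,C$ may change from line to line and do not depend on $\varepsilon$.

*Eigenvalues.* The limiting spectral law $\mu$ is the semicircle law on $[-2,2]$ or the shifted Marchenko–Pastur law on $[-1,3]$. Let $\rho\in\{2,3\}$ be its right endpoint. In both cases $\mu$ has mean $0$ and variance $1$, and

$$\int(\rho-s)^{-1}d\mu(s)=(\rho-1)^{-1}.$$

Directly from (1), $\|\operatorname{diag}S\|^2\to2$ in probability and $|\operatorname{tr}S|\le\log n$ w.h.p.

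We use eigenvalue rigidity, [9, Theorem 2.2] and [10, Theorem 2.10], in the following weak form. W.h.p. $\|S\|\le\rho+n^{-1/2}$, and every interval $\mathcal I\subset\{|s|\ge5/4\}$ contains $n\mu(\mathcal I)+O(n^{1/10})$ eigenvalues. From now on we assume these bounds and the bound on the trace.

It follows that $|t|\le4a$ whenever $t$ is the mean of $n-h$ diagonal entries of a matrix orthogonally similar to $S$. For all $|t|\le4a$ we have

$$\sigma_l\ge\tfrac32,\qquad \sigma_k-\sigma_l\ge c\,(l-k)\,l^{-1/3}n^{-2/3}\qquad(k+n^{1/6}\le l\le cn).\tag{6}$$

Indeed, the tail function $T(y)=\mu\{|s-t|\ge y\}$ satisfies $|T'|\le CT^{1/3}$ for $y\ge3/2$, and $nT(\sigma_l)\le2l$. Counting the moduli in $[\sigma_l,\sigma_k]$ gives $l-k\le Cn(l/n)^{1/3}(\sigma_k-\sigma_l)+Cn^{1/10}$.

*Eigenvectors.* Given the eigenvalues, the eigenvectors are Haar distributed. If $\Omega$ is Haar distributed on $SO(N)$ and $f$ is $L$-Lipschitz in the Frobenius norm, then

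$$\mathbb P\big(|f(\Omega)-\bar f|>u\big)\le Ce^{-cNu^2/L^2},\tag{7}$$

where $\bar f$ is the mean or a median [11, Chapter 5]. For symmetric $A,B$ of trace zero, Schur's lemma gives

$$\mathbb E\langle\Omega A\Omega^T,B\rangle^2=\frac{2\|A\|_F^2\|B\|_F^2}{(N-1)(N+2)},\qquad \mathbb E\|\operatorname{diag}(\Omega A\Omega^T)\|^2=\frac{2\|A\|_F^2}{N+2}.\tag{8}$$

The next statement follows from the usual net argument for restricted isometries [12].

**Result 1.** Fix a function $f$ that is bounded near $[-\rho,\rho]$. W.h.p., for all $t$, all $k\ge n^{5/7}$ and all unit vectors $z$ with at most $k$ non-zero entries,

$$\|P_kz\|\le C(k/n)^{2/5},\qquad \big|z^Tf(S)z-\tfrac1n\operatorname{tr}f(S)\big|\le C\|f(S)\|(k/n)^{2/5}.$$

*Proof.* Condition on the eigenvalues and take $k\le n$. For a fixed $z$ and a fixed ordering, $\mathbb E\|P_kz\|\le\sqrt{k/n}$ and $\mathbb E\,z^Tf(S)z=\frac1n\operatorname{tr}f(S)$. Choose a $1/4$-net on each support, with at most $(9en/k)^k$ points in total. Apply (7) with $u/L=C\sqrt{(k/n)\log(en/k)}\le C'(k/n)^{2/5}$, and sum over the nets, the orderings and $k$. ∎

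In particular, w.h.p., for every $J$ and all $|t|\le4a$,

$$\|P_kE\|\le C(k/n)^{2/5}\ \ (k\ge m),\qquad \|E^TS_tE\|\le Ca^{2/5},\qquad \|Se_j\|\ge\tfrac12\ \ (j\in J).\tag{9}$$

From now on, $\Omega$ is a Haar rotation of the $N=n-h$ coordinates outside $J$, extended by the identity on $J$. Replacing $(S,v_k)$ by $(\Omega S\Omega^T,\Omega v_k)$ preserves both their distribution and the quantities in (9).

A diagonal matrix $\Lambda$ is *admissible* if it has trace zero and vanishes on $J$. We write $\tilde\Lambda=\Omega^T\Lambda\Omega$. For a fixed orthogonal projector $\Pi$, let $\kappa(\Pi)$ be the supremum of $\|\Pi\tilde\Lambda\Pi\|_F/\|\Lambda\|_F$ over admissible $\Lambda\ne0$.

**Result 2.** If $\operatorname{rank}\Pi\le k$ and $k\ge n^{11/21}$, then $\mathbb E\,\kappa(\Pi)^2\le Ck^2/n^2$.

*Proof.* Since $\kappa\le1$, assume $k\le N/4$. By projecting and enlarging the range of $\Pi$, we may take it to be a $k$-dimensional space of vectors supported outside $J$. Then $\Omega\Pi\Omega^T$ is distributed as the projector onto the range of an $N\times k$ Gaussian matrix $G_0$ with rows $g_j^T$. This projector is independent of $G_0^TG_0$, whose least eigenvalue exceeds $cn$ with probability at least $1/2$.

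Let $\Xi$ have the columns $\zeta_j=\operatorname{vec}(g_jg_j^T-I)$. Matrices of this type are studied in [14]. Because $\operatorname{tr}\Lambda=0$, we have $\kappa\,\lambda_{\min}(G_0^TG_0)\le\|\Xi\|$. It therefore suffices to prove $\nu:=\mathbb E\|\Xi\|^2\le Ck^2$.

We use the decoupling argument of [13, Theorem 5.62]. Averaging over a random set $K$ of columns gives

$$\nu\le\mathbb E\max_j\|\zeta_j\|^2+4\max_K\mathbb E\|\Xi_K^T\Xi_{K^c}\|.$$

The first term is at most $Ck^2$. For the second, a matrix with at most $n$ independent rows $A_i$ of common second moment matrix $\Sigma$ has expected norm at most

$$\sqrt{n\|\Sigma\|}+C\big(\mathbb E\max_i\|A_i\|^2\,\log n\big)^{1/2}$$

by [13, Theorem 5.48]. We apply this conditionally on $\Xi_{K^c}$. The covariance of $\zeta_j$ has norm $2$, so $\|\Sigma\|\le2\|\Xi_{K^c}\|^2$. Also

$$\langle\zeta_i,\zeta_j\rangle=(g_i^Tg_j)^2-\|g_i\|^2-\|g_j\|^2+k,$$

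so Gaussian tails give $\mathbb E\max_{i\ne j}\langle\zeta_i,\zeta_j\rangle^2\le Ck^2\log^2n$. Altogether $\nu\le Ck^2+C\sqrt{n\nu}+Ck\sqrt{n\log^3n}$, which implies $\nu\le Ck^2$. ∎

### C. The accuracy of deflation

**Result 3.** In probability,

$$\mathcal L_h-\mathcal D_h=\frac{2\mathcal L_h}{N+2}+o(1)=2+O(a)+o(1).$$

*Proof.* Let $s_k$ be the eigenvalues of $S$. For a set $K$ of $h$ indices put

$$T_K=\sum_{k\notin K}s_k,\qquad L(K)=\sum_{k\notin K}s_k^2-\frac{T_K^2}{N}.$$

Then $\mathcal L_h=\min_KL(K)$. Let $K_0$ be the set used by deflation. We claim that $L(K_0)=\mathcal L_h+o(1)$.

In the Wishart case $K_0$ is optimal, since the optimal shift satisfies $|t|\le4a$. In the GOE case, rigidity and the symmetry of $\mu$ give $T_{K_0}=O(n^{1/10})$. Suppose that $K$ exchanges $j$ members of $K_0$, so that $|T_K|\le C(j+n^{1/10})$.

- If $j\le n^{1/5}$, then $L(K)\ge L(K_0)-o(1)$.
- If $j>n^{1/5}$, then by (6) the sum of squares increases by at least $cj^2a^{-1/3}/n$, which exceeds $T_K^2/N$.

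This proves the claim.

Deflation leaves an $N\times N$ block whose traceless part $A$ has $\|A\|_F^2=L(K_0)$, and $\mathcal D_h=L(K_0)-\|\operatorname{diag}A\|^2$. Since $U_{\Omega X}=\Omega U_X\Omega^T$, the law of $A$ is invariant under rotations. The function $\|\operatorname{diag}(\Omega A\Omega^T)\|$ is $C$-Lipschitz, so (7) and (8) give the first equality. The second follows from $\mathcal L_h=n+o(n)-O(h)$. ∎

## III. Bound on the accuracy of any factorization

In this section we bound $\mathcal E_h$ from below. Given $U\in\mathcal U_h$, $J$ and $t$, let $d=\operatorname{diag}(U^TS_tU)$. Order $J$ so that the moduli $\tau_1,\dots,\tau_h$ of the entries of $d$ on $J$ are non-increasing, and define the *deficit*

$$\delta=\sum_{i\le h}(\sigma_i^2-\tau_i^2).$$

The singular values of a matrix weakly majorize the moduli of its diagonal [15]. Hence all partial sums of $\sigma_i-\tau_i$ and of $\sigma_i^2-\tau_i^2$ are non-negative.

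Now take an optimal $U$, and choose $(J,t)$ to minimize $\sum_{j\notin J}d_j^2$. Then $J$ carries the $h$ largest $|d_j|$, the other $d_j$ sum to zero, and $|t|\le4a$. By (3),

$$\mathcal L_h-\mathcal E_h\le\sum_{j\notin J}d_j^2-\delta.\tag{10}$$

We must show that any gain outside $J$ is paid for by the deficit. Entries above and below $\varepsilon$ need different arguments.

### A. Large diagonal entries

Put $\gamma=7/4$ and $\varepsilon'=3\varepsilon/7$. The following estimate explains why a reflector cannot replace two eigenvectors.

**Result 4.** There is $\beta=\beta(\varepsilon)>0$ such that the following holds w.h.p. for all $|t|\le\beta$. Suppose that a plane contains a unit vector $z$ with at most $\beta n$ non-zero entries, and that the compression of $S_t$ to the plane has eigenvalues $p$ and $-q$ with $p,q\ge\varepsilon'$. Then

$$p^\gamma+q^\gamma\le\rho^\gamma-\varepsilon'/4 .$$

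*Proof.* In the GOE case we may assume $q\le p$, by also applying the argument to $-S$. In the Wishart case $q\le1+\beta$.

Let $w$ be the squared component of $z$ along the eigenvector of the compression that belongs to $p$. For $y>\lambda_{\max}(S_t)$,

$$wp-(1-w)q=z^TS_tz,\qquad wp^2+(1-w)q^2\le z^TS_t^2z,$$

$$\frac{w}{y-p}+\frac{1-w}{y+q}\le z^T(yI-S_t)^{-1}z .$$

The last inequality holds because the inverse of a compression of a positive definite matrix is at most the compression of its inverse.

Take $y+t$ to be a fixed number slightly above $\rho$, and then take $\beta$ small. By Result 1, the three right-hand sides are as close as we wish to $0$, $1$ and $1/(\rho-1)$. Once the denominators are cleared, the conditions are closed and the variables are bounded. By compactness it suffices to prove the bound $\rho^\gamma-0.3q$ for the limiting conditions, with $y=\rho$ and $\beta=0$.

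The first limiting condition gives $w=q/(p+q)$. The other two become

$$pq\le1,\qquad(\rho-1)(\rho+q-p)\le(\rho-p)(\rho+q).$$

Thus $q\le1$ in both ensembles, and $p\le(\rho+q)/(1+q)$. The function

$$g(q)=\Big(\frac{\rho+q}{1+q}\Big)^\gamma+q^\gamma$$

is convex, with $g(0)=\rho^\gamma$. For $\rho=2$ we have $g(0)>3.36$ and $g(1)<3.04$. For $\rho=3$ we have $g(0)>6.8$ and $g(1)<4.4$. Hence $g(q)\le\rho^\gamma-0.3q$ on $[0,1]$. ∎

**Result 5.** W.h.p., for all $U\in\mathcal U_h$ and $|t|\le4a$, if $J$ carries the $h$ largest $|d_j|$, then

$$\sum_{j\notin J,\ |d_j|>\varepsilon}d_j^2\le\tfrac78\,\delta .$$

*Proof.* Let $K=\{j:|d_j|>\varepsilon\}$. We may assume $|K|>h$, so that $J\subset K$. The matrix $U^TSU-S$ has rank at most $2h$ and bounded norm. Therefore $\|d\|^2\le Cm$ and $|K|\le Cm/\varepsilon^2\le\beta n$.

Let $A$ be the principal submatrix of $U^TS_tU$ on $K$. Write $p_i$ for its $i$-th largest eigenvalue and $-q_i$ for its $i$-th smallest. The vectors supported in $K$ and fixed by $U$ form a subspace of codimension at most $h$ in $\mathbb R^K$. On this subspace, Result 1 gives $|z^TAz|=|z^TS_tz|\le\varepsilon'\|z\|^2$. Hence $p_{h+1},q_{h+1}\le\varepsilon'$.

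Let $\psi(y)=y^\gamma$ for $y\ge\varepsilon$, and continue $\psi$ to the left by the positive part of its tangent at $\varepsilon$. This function is convex and non-decreasing, and it vanishes for $y\le\varepsilon'$. Since the spectrum of $A$ majorizes its diagonal,

$$\sum_{j\in K}|d_j|^\gamma\le\sum_{i=1}^h\big[\psi(p_i)+\psi(q_{h+1-i})\big].\tag{11}$$

We claim that the $i$-th bracket is at most $|s|^\gamma$, where $s$ is either the $i$-th largest or the $(h+1-i)$-th smallest eigenvalue of $S_t$. If one of the two terms vanishes, this follows from Cauchy interlacing.

Otherwise, the top $i$ and bottom $h+1-i$ eigenvectors of $A$ span a space of dimension $h+1$. This space contains a unit vector $z$ fixed by $U$. Write $z=z_++z_-$ according to the two groups of eigenvectors. Both parts are non-zero, because $|z^TAz|\le\varepsilon'$.

The plane spanned by $Uz_+$ and $Uz_-$ contains the sparse vector $Uz=z$. These two vectors diagonalize the compression of $S_t$, with eigenvalues $p\ge p_i$ and $-q\le-q_{h+1-i}$. By Result 4 the bracket is at most $\rho^\gamma-\varepsilon'/4$. This proves the claim, since the $h$ largest eigenvalues of $S_t$ are close to $\rho$ when $a_0$ is small.

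The claim uses a different eigenvalue for each $i$, so (11) is at most $\sum_{i\le h}\sigma_i^\gamma$. Consequently,

$$\sum_{j\in K\setminus J}|d_j|^\gamma\le\sum_{i\le h}(\sigma_i^\gamma-\tau_i^\gamma)\le\frac\gamma2\sum_{i\le h}\tau_i^{\gamma-2}(\sigma_i^2-\tau_i^2)\le\frac\gamma2\,\tau_h^{\gamma-2}\,\delta .$$

The second step is the concavity of $u\mapsto u^{\gamma/2}$. The third is summation by parts with the non-decreasing weights $\tau_i^{\gamma-2}$. Finally, $d_j^2\le\tau_h^{2-\gamma}|d_j|^\gamma$ for $j\notin J$. ∎

### B. Small diagonal entries

We first show that a small deficit forces $X=UE$ to lie near the dominant eigenvectors. Let $x_i$ be the columns of $X$, and put $Y_{ki}=v_k^Tx_i$.

**Result 6.** For all $U\in\mathcal U_h$, all $J$ and all $|t|\le4a$,

$$\|(I-P_k)X\|_F\le C(n/k)^{1/3}\sqrt\delta\qquad(k\ge2m),\tag{12}$$

$$\|XX^T-P_h\|_F^2\le2b+Ca^{-4/3}\delta,\tag{13}$$

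$$\sum_{k,i}Y_{ki}^2(\sigma_k-\sigma_i)^2\le4\delta.\tag{14}$$

*Proof.* The numbers $y_k=\sum_iY_{ki}^2$ lie in $[0,1]$ and sum to $h$. This gives a decomposition into non-negative terms:

$$\delta=\sum_{k\le h}(1-y_k)(\sigma_k^2-\sigma_h^2)+\sum_{k>h}y_k(\sigma_h^2-\sigma_k^2)+\sum_i\|S_tx_i-(x_i^TS_tx_i)x_i\|^2 .$$

By (6), $\sigma_h-\sigma_k\ge c(k/n)^{2/3}$ for $2m\le k\le n$, and $\sigma_h-\sigma_{h+b}\ge ca^{4/3}$. The middle sum then yields (12). It also yields (13), since $\|XX^T-P_h\|_F^2=2\sum_{k>h}y_k$.

The last sum is at least $\sum_{k,i}Y_{ki}^2(\sigma_k-\tau_i)^2$. Summation by parts gives

$$\sum_i(\sigma_i-\tau_i)^2=\delta-2\sum_i\tau_i(\sigma_i-\tau_i)\le\delta .$$

These two bounds imply (14). ∎

**Result 7.** There is $\eta=C\varepsilon^{1/6}$ such that w.h.p., for all $U\in\mathcal U_h$, all $J$, all $|t|\le4a$ and all admissible $\Lambda$ with $\|\Lambda\|\le2\varepsilon$,

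$$\langle\Lambda,U^TSU-S\rangle\le\|\Lambda\|_F\big(C\sqrt{\xi/\varepsilon}+\eta\sqrt\delta\big)+\eta\delta .\tag{15}$$

*Proof.* Fix an ordered set $J$, an ordering of the eigenvalues, and a matrix $S$ satisfying (9). Consider the pairs $(U,t)$ that produce these two orderings. Steps 1–4 show that, with probability at least $1/2$ over $\Omega$, (15) holds with $\tilde\Lambda$ on the left for all these pairs and all $\Lambda$. Step 5 removes the rotation.

Put $r=\|\Lambda\|_F$. We write $u\approx u'$ when

$$|u-u'|\le C\big(r\sqrt{\xi/\varepsilon}+\varepsilon^{1/6}(r+\sqrt\delta)\sqrt\delta\big).$$

*Step 1: the choice of $\Omega$.* Let $\Pi_k$ project onto the span of the columns of $P_k$, $E$ and $SE$, and put $\Pi=\Pi_{2m}$. Cut $\{1,\dots,2m\}$ into consecutive blocks $B_p$ of length $b$, the last possibly shorter. Let $\kappa_{pq}$ be the value of $\kappa$ for the span of the $v_k$ with $k\in B_p$ and the columns of $SE$ with index in $B_q$. None of these spaces depends on $(U,t)$.

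With probability at least $1/2$, all admissible $\Lambda$ satisfy

$$\|\tilde\Lambda\Pi_k\|_F\le Cr\sqrt{k/n}\qquad(k\ge m),\tag{16}$$

$$\|\Pi\tilde\Lambda\Pi\|_F\le Car,\qquad |\langle\tilde\Lambda,P_h\rangle|+|\langle\tilde\Lambda,SP_h\rangle|\le C\sqrt a\,r,\tag{17}$$

and in addition

$$\sum_{p,q}\frac{\kappa_{pq}^2}{\varepsilon^{-2}+(p-q)^2}\le C\varepsilon\,\frac mb\,\frac{b^2}{n^2}\le C\varepsilon a^{8/3}.\tag{18}$$

For (16), apply (7) to each $\|\Pi_k\Omega^Te_j\|$ with $j\notin J$. The other bounds follow from Result 2, (8) and Markov's inequality. Fix such an $\Omega$.

*Step 2: removing distant eigenvectors.* Call an $n\times h$ matrix $Z$ *localized* if

$$\|Z\|\le C\qquad\text{and}\qquad\|(I-\Pi_k)Z\|_F\le C(n/k)^{1/3}\sqrt\delta\quad(k\ge2m).$$

By (12), the matrices $X$, $S_tX$, $E$ and $S_tE$ are localized. The property is preserved by sums, by right multiplication with bounded matrices, and by left multiplication with $\Pi$.

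Let $k_*\in[\varepsilon n,2\varepsilon n)$ be of the form $2^lm$. Splitting a localized $Z$ at $\Pi_{k_*}$ gives

$$\|\tilde\Lambda Z\|_F\le C\sqrt\varepsilon\,r+C\varepsilon^{2/3}\sqrt\delta\le C\sqrt\varepsilon\,(r+\sqrt\delta).\tag{19}$$

Now write $I-\Pi=\sum_k\Pi_{2k}(I-\Pi_k)+(I-\Pi_{k_*})$, where $k=2m,4m,\dots,k_*/2$. For localized $Z$ and $Z'$, (16) and (19) give

$$|\operatorname{tr}(Z'^T\tilde\Lambda(I-\Pi)Z)|\le C\sum_k(k/n)^{1/6}r\sqrt\delta+C\varepsilon^{1/6}(r+\sqrt\delta)\sqrt\delta\approx0 .$$

Applying this to each factor in turn, we obtain

$$\langle\tilde\Lambda,Z'Z^T\rangle\approx\langle\tilde\Lambda,\Pi Z'Z^T\Pi\rangle.\tag{20}$$

*Step 3: recovering $U$ from $X$.* The inverse in (4) need not exist, so we use instead

$$F=E-X,\qquad M=(I-X^TP_{2m}E)^{-1},\qquad \hat U=I-FMF^T.$$

By (9), $\|M-I\|\le Ca^{2/5}\le1$. We have $MF^TE=I-\Theta$ with $\Theta=MX^T(I-P_{2m})E$. Summing over $k=2m,4m,\dots$ below $n$, (9) and (12) give

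$$\|\Theta\|_F\le2\sum_k\|P_{2k}E\|\,\|(I-P_k)X\|_F\le C\sum_k(k/n)^{1/15}\sqrt\delta\le C\sqrt\delta .$$

Let $W$ have $h$ orthonormal columns whose span contains the range of $U-I$. Then $F=WW^TF$. The difference $\Delta=U-\hat U$ has bounded norm and satisfies $\Delta=\Delta WW^T$ and $\Delta E=-F\Theta$.

The square matrices $A=MF^TW$ and $B=W^TE$ have norm at most $4$, and $AB=I-\Theta$. Each of them therefore has at most $4\|\Theta\|_F^2$ singular values below $1/8$. So every matrix $Z$ with $h$ columns obeys

$$\|Z\|_F\le8\min\big(\|ZB\|_F,\|ZA^T\|_F\big)+C\|Z\|\sqrt\delta .$$

Taking $Z=\Delta W$, for which $ZB=-F\Theta$, gives $\|\Delta\|_F\le C\sqrt\delta$. Taking $Z=\tilde\Lambda W$, for which $ZA^T=\tilde\Lambda FM^T$, gives $\|\tilde\Lambda W\|_F\le C\sqrt\varepsilon(r+\sqrt\delta)$ by (19). Hence

$$|\langle\tilde\Lambda,U^TS_tU-\hat U^TS_t\hat U\rangle|=|\operatorname{tr}(W^T\tilde\Lambda(U+\hat U)^TS_t\Delta W)|\le C\|\tilde\Lambda W\|_F\|\Delta\|_F\approx0 .$$

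Since $\tilde\Lambda F=-\tilde\Lambda X$, expanding $\hat U$ gives the exact identity

$$\langle\tilde\Lambda,\hat U^TS_t\hat U-S_t\rangle=\langle\tilde\Lambda,HX^T\rangle,\qquad H=2S_tFM+XM^TF^TS_tFM.\tag{21}$$

The matrix $H$ is localized. By (20), $\langle\tilde\Lambda,U^TSU-S\rangle\approx\langle\tilde\Lambda,\Pi HX^T\Pi\rangle$.

*Step 4: the leading term.* Put $\phi=\sqrt b+a^{-2/3}\sqrt\delta$, and note that $a^{2/5}\sqrt h\le\sqrt b$. By (9), (12) and (13), each of

$$M-I,\qquad E^TS_tE,\qquad E^TS_tX,\qquad XX^T-P_h,\qquad (I-P_{2m})X$$

has Frobenius norm at most $C\phi$. Up to errors of this size, $HX^T$ equals $2S_tEX^T-2S_tXX^T+XX^TS_tXX^T$. Therefore

$$HX^T=2S_tEX^TP_{2m}-S_tP_h+\Gamma,\qquad\|\Gamma\|_F\le C\phi .\tag{22}$$

The first two terms are unchanged by $\Pi$ on either side. By (17) and (5), $|\langle\tilde\Lambda,\Pi\Gamma\Pi\rangle|\le Car\phi\approx0$ and $\langle\tilde\Lambda,S_tP_h\rangle\approx0$.

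For the remaining term, let $Y^{pq}$ be the part of $Y$ with rows in $B_p$ and columns in $B_q$. Since $\tilde\Lambda E=0$,

$$|\langle\tilde\Lambda,S_tEX^TP_{2m}\rangle|\le r\sum_{p,q}\kappa_{pq}\|Y^{pq}\|_F .$$

If $k\in B_p$, $i\in B_q$ and $|p-q|\ge2$, then $|\sigma_k-\sigma_i|\ge c|p-q|a^{4/3}$ by (6). Thus (14) and $\|Y\|_F^2=h$ imply

$$\sum_{p,q}\big(\varepsilon^{-2}+(p-q)^2\big)\|Y^{pq}\|_F^2\le2h\varepsilon^{-2}+Ca^{-8/3}\delta .$$

By (18) and Cauchy–Schwarz, the remaining term is at most $Cr\sqrt{\xi/\varepsilon+\varepsilon\delta}\approx0$. This proves (15) for $\tilde\Lambda$.

*Step 5: uniformity.* Define

$$\Psi(S)=\sup_{U,t,\Lambda\ne0}\Big[\frac{\langle\Lambda,U^TSU-S\rangle-\eta\delta}{\|\Lambda\|_F}-\eta\sqrt\delta\Big],$$

where $(U,t)$ and $\Lambda$ range as above. Conjugating both $S$ and $U$ by $\Omega$ preserves the $\tau_i$ and $\delta$. So $\Psi(\Omega S\Omega^T)$ is the same supremum with $\tilde\Lambda$ in place of $\Lambda$, and it is $C$-Lipschitz in $\Omega$.

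By Steps 1–4, this function has a median at most $C\sqrt{\xi/\varepsilon}$. By (7), it exceeds that median by $\sqrt\xi$ with probability at most $Ce^{-cn\xi}$.

Given the eigenvalues, both the law of $S$ and the event (9) are invariant under $\Omega$. Hence the probability that (9) holds while $\Psi(S)>(C+1)\sqrt{\xi/\varepsilon}$ is at most $Ce^{-cn\xi}$. There are at most $n^{h+2}$ choices of the ordered set and the ordering, and $n\xi\ge mn^{5/21}$. A union bound completes the proof. ∎

### C. The lower bound

**Result 8.** For every sufficiently small fixed $\varepsilon>0$ and $a\le a_0(\varepsilon)$, w.h.p.

$$\mathcal E_h\ge\mathcal L_h-(1+C\varepsilon^{1/6})\big(\|\operatorname{diag}S\|+C\sqrt{\xi/\varepsilon}\big)^2 .$$

*Proof.* Take $U$, $J$ and $t$ as in (10). Let $R$ be the sum of $d_j^2$ over the $j\notin J$ with $|d_j|\le\varepsilon$. Result 5 gives $\mathcal L_h-\mathcal E_h\le R-\delta/8$.

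Form a vector on the coordinates outside $J$ by keeping these $d_j$ and setting the others to zero. Subtract its mean, and let $\Lambda$ be the resulting admissible matrix. Then $\|\Lambda\|\le2\varepsilon$ and $\|\Lambda\|_F\le\sqrt R$. Since $\sum_{j\notin J}d_j=0$, we also have $\langle\Lambda,U^TSU\rangle=R$.

Put $A=\|\operatorname{diag}S\|+C\sqrt{\xi/\varepsilon}$. Result 7 gives $R\le\sqrt R\,(A+\eta\sqrt\delta)+\eta\delta$, and so $\sqrt R\le A+2\sqrt{\eta\delta}$. By Cauchy–Schwarz,

$$R\le\frac{A^2}{1-32\eta}+\frac\delta8 .\qquad∎$$

## IV. A factorization that attains the bound

In this section we show that the order $\xi$ in Result 8 is achieved.

### A. The proposed algorithm

The dominant eigenvalues are close together, so their eigenvectors can be mixed at little cost. The algorithm uses this freedom to create diagonal entries outside $J$. Mixing within groups of size $wh$ costs order $na^{7/3}w^2$ and gains order $na^3w$. The two balance at $w\asymp a^{2/3}$, which explains the exponent $11/3$. Below, $\theta$ is a small absolute constant.

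**Algorithm 1 (deflation with block rotations).**

*Input:* $S$ and $h$. *Output:* $U\in\mathcal U_h$ and $\bar s$.

1. Compute the eigenvalue decomposition of $S$, the shift $t$ that is optimal for $\mathcal L_h$, and $V_h$. Set $J=(1,\dots,h)$.
2. Among the $h$ retained eigenvalues of $S_t$, take those with the more frequent sign. Cut them, in sorted order, into as many consecutive groups of size $\ell=\lceil\theta b\rceil$ as possible. Keep the half of the groups with the smallest diameters.
3. Let $\Lambda$ be zero on $J$ and have alternating entries $\pm1$ on the rest of the diagonal, with a final zero if $N$ is odd.
4. For each kept group $B$, let $Q_B$ be an orthonormal polar factor of $V_B^T\Lambda SE_B$, where the subscript selects the columns in $B$. Let $Q$ consist of these blocks and the identity on the other indices.
5. Return $U=U_X$ from (4) with $X=V_hQ$, and $\bar s=\operatorname{diag}(U^TSU)$.

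The eigenvalues discarded in Step 1 are consecutive, so there are only $h+1$ candidates for $t$. The cost is that of an eigenvalue decomposition, the polar decompositions, and $O(n^3)$ further operations.

### B. Bound on the accuracy of the algorithm

**Result 9.** If $n^{8/11}\le h\le cn$, then w.h.p. the squared error of Algorithm 1 is at most $\mathcal L_h-c\,h^{11/3}n^{-8/3}$.

*Proof.* Here $m=h$ and $\xi\ge1$. The squared error is

$$\mathcal L_h+\delta-\sum_{j>h}d_j^2\le\mathcal L_h+\delta-\tfrac1n\langle\Lambda,U^TS_tU\rangle^2 .\tag{23}$$

By rigidity, $\sigma_1-\sigma_h\le Ca^{2/3}$. There are at least $ch/\ell$ kept groups, and each has diameter at most $Ca^{2/3}\ell/h\le C\theta a^{4/3}$. The deficit is the squared off-diagonal norm of $X^TS_tX$, so

$$\delta\le Ch\theta^2a^{8/3}=C\theta^2\xi .$$

To estimate the last term of (23), fix $(S,V_h)$ satisfying (9) and run the algorithm on $(\Omega S\Omega^T,\Omega V_h)$. This amounts to replacing $\Lambda$ by $\tilde\Lambda$. Identity (21) holds for $U$ itself, with $M$ from (4). Since $XX^T=P_h$, (9) gives

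$$HX^T=2S_tEX^T-S_tP_h+\Gamma,\qquad\Gamma=\Pi\Gamma\Pi,\qquad\|\Gamma\|_F\le Ca^{2/5}\sqrt h .$$

The polar factors maximize $\langle\tilde\Lambda,SEQ^TV_h^T\rangle$ over all $Q$ with the prescribed blocks. Hence $n^{-1/2}\langle\tilde\Lambda,U^TS_tU\rangle\ge\Phi(\Omega)$, where

$$\sqrt n\,\Phi=\langle\tilde\Lambda,S_t-S_tP_h\rangle+2\max_Q\langle\tilde\Lambda,SEQ^TV_h^T\rangle-Ca^{2/5}\sqrt h\,\|\Pi\tilde\Lambda\Pi\|_F .$$

The function $\Phi$ is $C$-Lipschitz. Put $A_B=V_B^T\tilde\Lambda SE_B$. Using $\mathbb E\tilde\Lambda=0$ and Result 2,

$$\mathbb E\Phi\ge\frac2{\sqrt n}\sum_B\mathbb E\|A_B\|_*-Ca^{7/5}\sqrt h .$$

By (9), the columns of $V_B$ and $SE_B$ have norm at least $1/3$ on the coordinates outside $J$. For $y,z\in\mathbb R^N$, the traceless part of $(yz^T+zy^T)/2$ has squared Frobenius norm at least $\|y\|^2\|z\|^2/2$. So (8) gives $\mathbb E\|A_B\|_F^2\ge c\ell^2/n$.

For fixed unit vectors $u,u'$, the variable $u^TA_Bu'$ is centered and $C$-Lipschitz. Applying (7) on two $1/4$-nets gives $\mathbb E\|A_B\|^3\le C(\ell/n)^{3/2}$. Since $\|A_B\|_F^4\le\ell\,\|A_B\|_*\|A_B\|^3$, Cauchy–Schwarz yields

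$$\mathbb E\|A_B\|_*\ge\frac{(\mathbb E\|A_B\|_F^2)^2}{\ell\,\mathbb E\|A_B\|^3}\ge c\,\ell^{3/2}n^{-1/2}.$$

Therefore

$$\mathbb E\Phi\ge ca\sqrt\ell-Ca^{7/5}\sqrt h\ge\big(c\sqrt\theta-Ca^{1/15}\big)\sqrt\xi .$$

If $a$ is small in terms of $\theta$, then (7) gives $\Phi\ge c\sqrt{\theta\xi}$ w.h.p. So (23) is at most $\mathcal L_h-(c\theta-C\theta^2)\xi$. A small fixed $\theta$ completes the proof. ∎

### C. The optimal accuracy

**Result 10.** There are absolute constants $c,C>0$ such that the following hold for both ensembles in (1) and every sequence $h=h(n)$ with $1\le h\le cn$.

1. The bounds (2) hold w.h.p.
2. If $h=o(n^{8/11})$, then $\mathcal D_h-\mathcal E_h\to0$ and $\mathcal L_h-\mathcal E_h\to2$ in probability, and $\mathcal L_{h+1}<\mathcal E_h$ w.h.p.
3. If $h\ge Cn^{8/11}$, then w.h.p.

$$c\,n(h/n)^{11/3}\le\mathcal D_h-\mathcal E_h\le C\,n(h/n)^{11/3}.$$

*Proof.* The upper bound in (2) is Result 8 with one fixed $\varepsilon$. Result 3 gives $1\le\mathcal L_h-\mathcal D_h\le3$ w.h.p. Together with $\mathcal E_h\le\mathcal D_h$ and Result 9, this proves the lower bound in (2) and part 3.

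If $h=o(n^{8/11})$, then $a\to0$ and $\xi\to0$. Result 8 then applies with every small fixed $\varepsilon$, and it gives $\mathcal L_h-\mathcal E_h\le2+o(1)$ in probability. Result 3 gives $\mathcal L_h-\mathcal D_h\to2$, and both limits in part 2 follow. Finally, at the shift that is optimal for $\mathcal L_h$,

$$\mathcal L_h-\mathcal L_{h+1}\ge\sigma_{h+1}^2\to\rho^2>2 .\qquad∎$$

**Remark (the cost of a matrix-vector product).** The factorization of [1] takes $(8h+1)n$ operations per product. A multiple of the identity plus a symmetric matrix of rank $h+1$ takes $(4h+5)n$. For the ensembles (1) and $h=o(n^{8/11})$, the latter is w.h.p. more accurate, at about half the cost when $h$ is large.

**Remark (other spectra).** Result 10 does not hold for every orthogonally invariant ensemble. Let $S=I-2P$, where $P$ is a uniformly random projector of rank $n/2$, and fix $h$. Then $\mathcal L_h=n-h+o(1)$.

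Put $y_i=(e_{2i-1}+e_{2i})/\sqrt2$ and $z_i=(e_{2i-1}-e_{2i})/\sqrt2$ for $i\le h$. The $3h$ vectors $y_i,z_i,Sy_i$ are asymptotically orthonormal. The product of the reflectors along $z_i-Sy_i$ therefore sends $e_{2i-1}$ and $e_{2i}$ to within $o(1)$ of the eigenvectors $(y_i\pm Sy_i)/\sqrt2$. Thus $\mathcal E_h\le n-2h+o(1)$, and each reflector replaces two eigenvectors. Result 4 is the step that excludes this behavior for the ensembles (1).

## V. Conclusions

For large GOE and square Wishart matrices and $h\le cn$, we have determined how far the deflation guarantee for the Householder eigenvalue decomposition can be improved. With $o(n^{8/11})$ reflectors, no algorithm gains more than a vanishing additive amount. With at least $Cn^{8/11}$ reflectors, the best gain has order $n(h/n)^{11/3}$, and block rotations of the dominant eigenvectors attain this order. The leading constant and the range $h>cn$ are not determined here.
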